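# A Pooling Approach for Agnostic Metalearning with Õ(k/ε) Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Metalearning extracts a shared representation from many small datasets. For task-specific heads of VC dimension $k$, existing distribution-free agnostic guarantees require order $k/\varepsilon^2$ examples in every training task, which is enough to fit a head. We show that $O(k\log(1/\varepsilon)/\varepsilon)$ examples per task suffice, with no noise or margin condition. Our learner returns a pool of representations whose size does not depend on the representation class, and each new task selects from that pool. Large pools are necessary: when $k\gtrsim\log(1/\varepsilon)$, a learner that returns one representation, or even $2^{ck}$ of them, needs $\Omega(k/\varepsilon^2)$ examples per task. In the same range, with $o(k/\varepsilon^{2/3})$ examples per task, no metalearner improves on learning from scratch by more than a constant factor. Both lower bounds are worst-case over classes and hold for any number of tasks.

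## 1. Introduction

Metalearning uses data from related tasks to prepare for a task that has not yet been seen (Baxter, 2000). In its standard form, a representation $h\in\mathcal H$ is shared and each task fits its own head $f\in\mathcal F$. A task may correspond, for example, to one user or one patient. Tasks are then plentiful, while each supplies little data.

Aliakbarpour et al. (2024) asked how few examples per task allow metalearning from finitely many tasks. For realizable halfspaces over $k$-dimensional linear representations, their answer is $k+2$. In the agnostic setting, however, both their proper and their improper learners use at least order $k/\varepsilon^2$ examples per task. The obstacle is that a representation is judged by its best head. Estimating that head's error from $n$ examples incurs a bias of order $\sqrt{k/n}$, and averaging over tasks does not remove a bias.

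This leaves two questions. Must agnostic training tasks be large enough to fit a head? If not, do $O(k)$ examples suffice, as they do without noise? We answer both in the negative, through three results.

(i) **Upper bound.** Tasks of size $O(k\log(1/\varepsilon)/\varepsilon)$ suffice for every head class of VC dimension $k$. The resulting rule adapts to a new task from $\tilde O(k/\varepsilon^3)$ examples, however large $\mathcal H$ is. The result covers linear representations and bounded real-valued losses.

(ii) **Lower bound.** With tasks of size $ck/\varepsilon^{2/3}$, every metalearner can be forced to use $\Omega(\log|\mathcal H|/\varepsilon^2)$ examples on the new task.

(iii) **Separation.** Learners that return at most $2^{ck}$ representations need tasks of size $\Omega(k/\varepsilon^2)$. Proper and improper metalearning therefore have different rates.

The lower bounds assume $k\ge C\ln(1/\varepsilon)$. They show that the linear dependence on $k$ in (i) is optimal. We do not determine the optimal exponent of $1/\varepsilon$, which lies between $2/3$ and $1$. Our upper bound is statistical: at the smallest task size it uses $\exp(\tilde O(k/\varepsilon))$ tasks per unit of complexity of $\mathcal H$.

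## 2. Related Work

**Metalearning under distributional assumptions.** For shared linear representations, small tasks are known to suffice under assumptions on the covariates, the noise or the loss (Tripuraneni et al., 2021; Thekumparampil et al., 2021; Even & Massoulié, 2025). These analyses recover a latent subspace and do not cover agnostic classification.

**Distribution-free metalearning.** Baxter (2000) and Maurer et al. (2016) control the empirical error of the best head on each task. The closest work is Aliakbarpour et al. (2024), whose model we use. Their general agnostic bound is $n=O((k+\log(1/\varepsilon))/\varepsilon^2)$. For linear representations of $\mathbb R^d$, they take $n=O(k\log(1/\varepsilon)/\varepsilon^2)$, with $\tilde O(dk^2/\varepsilon^4)$ tasks for a proper learner and $O(d)$ tasks for an improper one. A rate of $1/n$ is known for the simpler problem of estimating a population of coin biases (Tian et al., 2017).

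**Techniques.** Within a task, we use the zero-sum multiplicative update of Freeman et al. (2020), a relative of Prod (Cesa-Bianchi et al., 2007), with weights capped as in Warmuth & Kuzmin (2008). Across tasks, we use the Soft-Bayes update (Orseau et al., 2017). Our lower bounds use polynomial dependence on the inverse support size (Aaronson & Shi, 2004; Zhandry, 2012), interpolation at squares (Špalek, 2008), and signed de Finetti representations (Kerns & Székely, 2006). Repairing a small error to obtain exact moment matching also appears in Bun & Thaler (2017).

## 3. Preliminaries

**Metalearning scenario.** A *task* is a distribution $P$ on $\mathcal Z=\mathcal X\times\{\pm1\}$. Tasks are drawn independently from an unknown distribution $Q$. The head class $\mathcal F$ has VC dimension at most $k$, where $k\ge1$. For $h\in\mathcal H$, define
$$\mathcal L_h=\{(x,y)\mapsto 1_{f(h(x))\ne y}: f\in\mathcal F\},\qquad \operatorname{err}(h,P)=\inf_{\ell\in\mathcal L_h}\mathbb E_P\,\ell .$$
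The benchmark is $R_Q^*=\inf_h\mathbb E_{P\sim Q}\operatorname{err}(h,P)$. We make the usual measurability assumptions.

A metalearner receives $n$ i.i.d. examples from each of $t$ tasks. It returns an *adaptation rule*, which maps $m$ examples from a new task to an arbitrary classifier. It *succeeds* if the expected error of this rule on a new task is at most $R_Q^*+\varepsilon$. We call it an $(n,m,\varepsilon)$-*metalearner* if, for some finite $t$, it succeeds with probability at least $2/3$ for every $Q$. The aim is to make $m$ independent of $\mathcal H$, since otherwise one could ignore the training tasks.

A *pool* is a finite set $\widehat{\mathcal H}\subseteq\mathcal H$, and $\operatorname{err}(\widehat{\mathcal H},P)=\min_{h\in\widehat{\mathcal H}}\operatorname{err}(h,P)$. A proper learner returns a pool of size one.

**Complexity of the representations.** For $S\in\mathcal Z^n$, the *trace* $\mathcal L_h|_S\subseteq\{0,1\}^n$ is the set of loss patterns on $S$. Let $D_n$ be the VC dimension of the family of sets $\{(S,v):v\in\mathcal L_h|_S\}$, indexed by $h$, or $1$ if that dimension is zero. These sets are the realizability predicates of Aliakbarpour et al. (2024). For $|\mathcal H|\ge2$ we have $D_n\le\log_2|\mathcal H|$. Repeating an example shows that $D_n$ is nondecreasing in $n$.

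**Nets.** We use the following standard bound.

**Lemma 3.1** (Blumer et al., 1989). *Let a family of sets have growth function $\Pi$, and draw $n\ge8/\varepsilon$ i.i.d. points. The probability that they miss some member of measure greater than $\varepsilon$ is at most $2\Pi(2n)2^{-\varepsilon n/2}$. If the VC dimension is at most $k\le n$, then $\Pi(n)\le(en/k)^k$.*

In particular, for $\varepsilon\le1/3$ there is $n_0=O(k\ln(1/\varepsilon)/\varepsilon)$ with the following property.

> **(N)** Fix $h$, $P$ and any $\ell^*:\mathcal Z\to\{0,1\}$. With probability at least $3/4$ over $n_0$ examples, every $\ell\in\mathcal L_h$ that agrees with $\ell^*$ on them satisfies $P(\ell\ne\ell^*)\le\varepsilon$.

## 4. Metalearning from Short Tasks: Theoretical Analysis

### 4.1 Scoring a Representation on a Short Task

We never estimate $\operatorname{err}(h,P)$. Instead, we let candidate predictors compete for a fixed total weight.

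**Definition 4.1** (Capped weights). Let $(\ell_c)_{c\in I}$ be finitely many binary losses, with a prior $q$ of full support. Let $\lambda\in(0,1/2]$ and $\Lambda\ge1$. Start from $W_0\equiv1$. On examples $z_1,\dots,z_N$, set
$$\bar\ell_{i-1}=\sum_c q(c)W_{i-1}(c)\,\ell_c,\qquad V_i(c)=W_{i-1}(c)\bigl[1+\lambda(\bar\ell_{i-1}(z_i)-\ell_c(z_i))\bigr],$$
$$W_i(c)=\min\{\Lambda,\ \kappa_iV_i(c)\},$$
where $\kappa_i\ge1$ is the least value for which $\sum_cq(c)W_i(c)=1$.

Such a value exists by continuity, because $V_i>0$, $\sum_cq(c)V_i(c)=1$ and $\Lambda\ge1$.

**Lemma 4.2** (Growth of a rare good predictor). *Let $\varepsilon\le1/3$, $1\le K\le(1+\lambda\varepsilon)^N$ and $\Lambda=Ke^{\lambda^2N}$. Let the examples be i.i.d. from $P$, and write $\mu_c=\mathbb E_P\,\ell_c$. If $c^*\in I$ satisfies*
$$q\{c:\mu_c\le\mu_{c^*}+3\varepsilon\}\le\varepsilon/\Lambda,$$
*then $\mathbb E\max_{1\le i\le N}W_i(c^*)\ge3K/4$.*

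We prove the lemma in Appendix B. For constant $\lambda$, an advantage of $\varepsilon$ compounds in expectation to $e^{\Omega(\varepsilon N)}$. This outweighs the $e^{\tilde O(k)}$ effectively distinct heads once $N\approx k/\varepsilon$. A typical task does not display the gain, but an average over many tasks does.

### 4.2 Upper Bound

Our learner, given in Appendix A, adjusts a prior on $\mathcal H$ so that no representation has a large average score. By Lemma 4.2, every representation must then have a close competitor of non-negligible prior mass on almost every task. Sampling from the prior gives the pool.

**Theorem 4.3** (Pools from short tasks). *There are absolute constants $C_1,C_2$ for which the following holds. Let $\varepsilon,\delta\in(0,1/3]$, $b=k\ln(1/\varepsilon)+\ln(1/\delta)$ and $n\ge C_1b/\varepsilon$. Suppose $D_n<\infty$, and put*
$$L=\exp\!\Big(C_2\Big(b+\frac{b^2}{\varepsilon^2n}\Big)\Big).$$
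*There is a learner that uses at most $LD_n$ tasks with $n$ examples each and returns a pool $\widehat{\mathcal H}$ of size at most $L$. For every $Q$ and every $h\in\mathcal H$,*
$$\Pr\bigl[\operatorname{err}(\widehat{\mathcal H},P)>\operatorname{err}(h,P)+\varepsilon\bigr]\le\delta,$$
*where the probability is over training and a new task $P\sim Q$.*

The proof appears in Appendix C. The pool competes with $h$ task by task, which implies the average guarantee.

**Corollary 4.4** (Agnostic metalearning). *Let $\varepsilon\le1/3$ and $b_0=k\ln(1/\varepsilon)$. For an absolute constant $C$ and every $n\ge Cb_0/\varepsilon$ with $D_n<\infty$, there is an $(n,m,\varepsilon)$-metalearner with*
$$m=O\!\Big(\frac{b_0}{\varepsilon^2}+\frac{b_0^2}{\varepsilon^4n}\Big).$$
*In particular, $n=O(k\ln(1/\varepsilon)/\varepsilon)$ and $m=O(k\ln(1/\varepsilon)/\varepsilon^3)$ suffice.*

*Proof.* Apply Theorem 4.3 with accuracy $\varepsilon/4$ and $\delta=\varepsilon/12$ to a representation within $\varepsilon/4$ of the benchmark. By Markov's inequality, with probability at least $2/3$ the pool fails on at most an $\varepsilon/4$ fraction of tasks. Its average error is then at most $R_Q^*+3\varepsilon/4$.

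On a new task, minimize the empirical error over all heads and all members of the pool. For one member, the largest deviation between empirical and true error has mean $O(\sqrt{k/m})$, by the VC uniform convergence bound. McDiarmid's inequality and a union bound over the pool give expected excess error $O(\sqrt{(k+\ln L)/m})$. For the stated $m$, this is at most $\varepsilon/4$. ∎

Thus the attainable excess error is $\tilde O(k/n)$. Up to logarithms, dividing the task size $k/\varepsilon^2$ by any factor up to $1/\varepsilon$ multiplies the adaptation sample by at most the same factor.

### 4.3 Lower Bound for Arbitrary Metalearners

Both lower bounds use the following *block family*. Let $M=2^k$. An input $x=(x_1,\dots,x_B)$ consists of $B$ blocks in $\{\pm1\}^M$. The representations are the projections $h_j(x)=x_j$. The heads are the $M$ coordinate functions, which have VC dimension $k$.

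**Theorem 4.5** (Tasks that are too short). *There are absolute constants $c,C>0$ for which the following holds. Let $\varepsilon\le1/300$, $k\ge C\ln(1/\varepsilon)$ and $B\ge\varepsilon^{-5}$. If*
$$n\le\frac{ck}{\varepsilon^{2/3}}\qquad\text{and}\qquad m\le\frac{\ln B}{600\,\varepsilon^2},$$
*then the block family has no $(n,m,\varepsilon)$-metalearner.*

Appendix D constructs $B$ task distributions that generate exactly the same training data and favor different blocks. Learning from scratch takes $O((k+\ln B)/\varepsilon^2)$ examples. For $\ln B\ge k$, unlimited tasks of this size therefore save at most a constant factor.

### 4.4 Lower Bound for Small Pools

**Theorem 4.6** (Large pools are necessary). *There are absolute constants $c,C>0$ for which the following holds. Let $\varepsilon\le1/300$, $k\ge C\ln(1/\varepsilon)$, $B=\lfloor2^{k/10}\rfloor$ and $n\le ck/\varepsilon^2$. Suppose a learner for the block family uses any finite number of tasks and returns a pool of size at most $B/10$. Then, for some $Q$, with probability at least $9/10$,*
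$$\mathbb E_{P\sim Q}\operatorname{err}(\widehat{\mathcal H},P)>R_Q^*+\varepsilon .$$

We give the proof in Appendix E. In this range, improving on $k/\varepsilon^2$ by more than a constant factor requires a pool of size exponential in $k$.

## 5. Applications

### 5.1 Halfspaces over Linear Representations

Let $\mathcal H$ consist of the linear maps $A:\mathbb R^d\to\mathbb R^k$, and let $\mathcal F$ consist of affine halfspaces, of VC dimension $k+1$. The trace on $n$ examples is determined by their labels and the oriented matroid of the vectors $(Ax_i,1)$. That matroid is determined by the signs of at most $(n+1)^{k+1}$ minors, each of degree $O(k)$.

A family with $p$ real parameters, defined by $s$ polynomial sign conditions of degree $\Delta$, has VC dimension $O(p\log(\Delta s))$ (Goldberg & Jerrum, 1995). Hence $D_n=O(dk^2\log n)$. Tasks of size $O(k\ln(1/\varepsilon)/\varepsilon)$ therefore suffice, with a number of tasks linear in $d$ and an adaptation sample independent of $d$.

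### 5.2 Bounded Losses

The proof of Theorem 4.3 uses only the classes $\mathcal L_h$. Suppose they take values in $[0,1]$ and have pseudo-dimension at most $k$. Attach an independent uniform $u\in[0,1]$ to each example, and replace $\ell(z)$ by $1_{\ell(z)>u}$. All risks are unchanged, and the new classes have VC dimension at most $k$. Theorem 4.3 and Corollary 4.4 then apply, with $D_n$ computed for the new classes. This includes bounded regression and cost-sensitive classification.

## 6. Conclusion

Agnostic metalearning does not require training tasks large enough to fit a head. A pool of representations reduces the task size from order $k/\varepsilon^2$ to $\tilde O(k/\varepsilon)$, and in the worst case no small pool can do so. Unlike in the realizable linear setting, $O(k)$ examples per task are not always enough. The exact exponent of $1/\varepsilon$ in $[2/3,1]$ remains open, as do the optimal numbers of tasks and adaptation examples.

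## References

Aaronson, S. and Shi, Y. Quantum lower bounds for the collision and the element distinctness problems. *JACM*, 2004.

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. Metalearning with very few samples per task. *COLT*, 2024. arXiv:2312.13978.

Baxter, J. A model of inductive bias learning. *JAIR*, 2000.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

Bun, M. and Thaler, J. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*, 2017.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Even, M. and Massoulié, L. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

Freeman, R., Pennock, D., Podimata, C., and Vaughan, J. W. No-regret and incentive-compatible online learning. *ICML*, 2020.

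Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Kerns, G. J. and Székely, G. J. De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 2006.

Maurer, A., Pontil, M., and Romera-Paredes, B. The benefit of multitask representation learning. *JMLR*, 2016.

Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.

Thekumparampil, K. K., Jain, P., Netrapalli, P., and Oh, S. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.

Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.

Tripuraneni, N., Jin, C., and Jordan, M. I. Provable meta-learning of linear representations. *ICML*, 2021.

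Warmuth, M. and Kuzmin, D. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

Zhandry, M. How to construct quantum random functions. *FOCS*, 2012.

## A. Algorithm

With $n_0$ as in (N), set
$$N=n-n_0,\quad M_0=(en_0/k)^k,\quad K=\frac{8NM_0}{\delta},\quad \lambda=\frac{2\ln K}{\varepsilon N},\quad \Lambda=Ke^{\lambda^2N}.$$

1. **Discretize.** Draw $t_0=\lceil C_0D_nn/\delta\rceil$ tasks, where $C_0$ is a large constant. Keep one representation for each distinct tuple of traces on their samples. Call the resulting finite set $\mathcal H'$.

2. **Learn a prior.** Let $\pi_1$ be uniform on $\mathcal H'$, and let $T=1+\lfloor\Lambda\ln|\mathcal H'|\rfloor$. For $s=1,\dots,T$, draw a fresh task and do the following.
   - For each $h\in\mathcal H'$, form $\mathcal C_h\subseteq\mathcal L_h$ by keeping one loss per pattern on the first $n_0$ examples.
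   - On the other $N$ examples, run Definition 4.1 on the pairs $(h,\ell)$ with $\ell\in\mathcal C_h$, using the prior $q(h,\ell)=\pi_s(h)/|\mathcal C_h|$.
   - Set
   $$X_s(h)=\frac1{N|\mathcal C_h|}\sum_{i=1}^N\sum_{\ell\in\mathcal C_h}W_i(h,\ell),\qquad \pi_{s+1}(h)=\pi_s(h)\,\frac{\Lambda+X_s(h)}{\Lambda+1}.$$

3. **Return a pool.** Choose $s$ uniformly from $\{1,\dots,T\}$, and return $\lceil(\Lambda/\varepsilon)\ln(1/\delta)\rceil$ independent draws from $\pi_s$.

Definition 4.1 gives $0\le X_s\le\Lambda$ and $\sum_h\pi_s(h)X_s(h)=1$. Each $\pi_s$ is therefore a probability distribution of full support.

## B. Proof of Lemma 4.2

Since $W_{i-1}\le\Lambda$, the distribution $qW_{i-1}$ always gives mass at most $\varepsilon$ to $\{c:\mu_c\le\mu_{c^*}+3\varepsilon\}$. For every history,
$$\mathbb E_P\,\bar\ell_{i-1}-\mu_{c^*}\ge3\varepsilon(1-\varepsilon)-\varepsilon\ge\varepsilon .$$

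Let $Y_i=1+\lambda(\bar\ell_{i-1}(z_i)-\ell_{c^*}(z_i))$, and let $d_i$ be its mean given $z_1,\dots,z_{i-1}$. Then $d_i\ge1+\lambda\varepsilon$, and the conditional variance of $Y_i$ is at most $\lambda^2$. By successive conditioning, the positive variable $Z=\prod_{i=1}^N(Y_i/d_i)$ satisfies
$$\mathbb EZ=1,\qquad \mathbb EZ^2\le(1+\lambda^2)^N\le\Lambda/K .$$

If $W_i(c^*)$ never reaches the cap, then $\kappa_i\ge1$ gives $W_N(c^*)\ge\prod_iY_i\ge KZ$. In all cases,
$$\max_{1\le i\le N}W_i(c^*)\ge K\min\{Z,\Lambda/K\}.$$
For $x\ge0$ and $a>0$, we have $\min\{x,a\}\ge x-x^2/(4a)$. Taking expectations with $a=\Lambda/K$ proves the lemma. ∎

## C. Proof of Theorem 4.3

We obtain excess error $6\varepsilon$ and failure probability $5\delta$. Rescaling changes only the constants. Fix a comparator $h^*\in\mathcal H$.

**Parameters.** By discarding examples, we may assume $n\le2C_1b/\varepsilon^2$. For $C_1$ large, $N\ge n/2$. Moreover $\ln M_0=O(b)$, so $\ln K\le O(b)+\ln C_1$. Thus $\lambda\le1/2$ for $C_1$ large. We also have
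$$(1+\lambda\varepsilon)^N\ge e^{\lambda\varepsilon N/2}=K,\qquad \ln\Lambda=\ln K+\frac{4\ln^2K}{\varepsilon^2N}=O\Big(b+\frac{b^2}{\varepsilon^2n}\Big).$$

**Discretization.** Write $D=D_n$. The traces of $h$ on $u\ge D$ samples are determined by $u2^n$ values of its realizability predicate. By Lemma 3.1, there are at most $(eu2^n/D)^D$ tuples of traces. Since $n\ge\ln(1/\delta)$, this gives $\ln|\mathcal H'|=O(Dn)$. As $n$, $1/\varepsilon$ and $1/\delta$ are all $e^{O(b)}$, the bounds on the number of tasks and on the pool size follow.

The same count bounds the growth function of the sets
$$E_h=\{S\in\mathcal Z^n:\mathcal L_h|_S\ne\mathcal L_{h^*}|_S\}.$$
Let $h'\in\mathcal H'$ have the same traces as $h^*$ on the first $t_0$ tasks. Apply Lemma 3.1 with accuracy $\delta$, treating each task's sample as one point. For $C_0$ large, with probability at least $1-\delta$,
$$\mathbb E_{P\sim Q}\,P^n(E_{h'})\le\delta .$$
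In that case, $P^n(E_{h'})\le1/2$ for all but a $2\delta$ fraction of tasks.

Fix such a task and any $\ell^*\in\mathcal L_{h^*}$. With positive probability, a sample both avoids $E_{h'}$ and satisfies (N) for $h'$ and $\ell^*$. Some $\ell\in\mathcal L_{h'}$ therefore has $P(\ell\ne\ell^*)\le\varepsilon$. Hence, except with total probability $3\delta$,
$$\operatorname{err}(h',P)\le\operatorname{err}(h^*,P)+\varepsilon. \tag{1}$$
From now on, condition on Step 1 of the algorithm.

**The average score is small.** Since $\pi_{T+1}(h')\le1$,
$$\sum_{s=1}^T\ln\bigl(1+X_s(h')/\Lambda\bigr)\le\ln|\mathcal H'|+T/\Lambda .$$
Using $\ln(1+x)\ge x/2$ on $[0,1]$ and $T\ge\Lambda\ln|\mathcal H'|$, we obtain
$$\frac1T\sum_{s=1}^TX_s(h')\le4. \tag{2}$$

**Uncovered tasks have a large score.** Let
$$G(P)=\{h\in\mathcal H':\operatorname{err}(h,P)\le\operatorname{err}(h',P)+5\varepsilon\}.$$
Call $P$ *uncovered at round $s$* if $\pi_s(G(P))\le\varepsilon/\Lambda$. Condition on $\pi_s$ and on an uncovered task $P$ being drawn in that round.

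Apply (N) to a loss in $\mathcal L_{h'}$ whose mean is within $\varepsilon$ of the infimum. With probability at least $3/4$, the set $\mathcal C_{h'}$ contains a loss with mean at most $\operatorname{err}(h',P)+2\varepsilon$. Let $c^*$ be the corresponding pair. Every pair $(h,\ell)$ with mean at most $\mu_{c^*}+3\varepsilon$ has $h\in G(P)$, so these pairs have prior mass at most $\varepsilon/\Lambda$.

The last $N$ examples are independent of the sets $\mathcal C_h$, so Lemma 4.2 applies. Since $|\mathcal C_{h'}|\le M_0$,
$$\mathbb E[X_s(h')\mid\pi_s,P]\ge\frac34\cdot\frac{3K}{4NM_0}\ge\frac4\delta .$$

Scores are nonnegative, and the task of round $s$ is independent of $\pi_s$. Taking expectations in (2) shows that a new task is uncovered at a uniformly chosen round with probability at most $\delta$. If it is covered, the pool misses $G(P)$ with probability at most $\delta$. Together with (1), this proves the theorem. ∎

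## D. Proof of Theorem 4.5

We use the following identity, valid for integers $1\le j\le N$:
$$\prod_{\substack{1\le l\le N\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}=2\prod_{i=1}^j\Big(1-\frac j{N+i}\Big)\le2e^{-j^2/(2N)}. \tag{3}$$

**Lemma D.1** (Extrapolation). *For integers $1\le s\le n$, there are a set $\mathcal R$ of $n+1$ multiples of $4$ in $[4n,\,260n^3/s^2]$ and numbers $\alpha_r$ with $|\alpha_r|\le2e^{9s}$, such that*
$$p(0)=\sum_{r\in\mathcal R}\alpha_r\,p(1/r)$$
*for every polynomial $p$ of degree at most $n$.*

*Proof.* Let $j_0=\lceil s^2/n\rceil\le n$. For $j_0\le j\le j_0+n$, put $\rho_j=256n^3/(s^2+j^2)$, and round $\rho_j$ up to a multiple $r_j$ of $4$. These numbers lie in the stated range. For two indices $l\ne j$,
$$\frac4{|\rho_j-\rho_l|}=\frac{4(s^2+l^2)}{\rho_j\,|l-j|\,(l+j)}\le\frac{4(s^2/l+l)}{\rho_j}\le\frac{12n}{\rho_j}<\frac12 .$$
So the $r_j$ are distinct, and Lagrange interpolation gives $\alpha_{r_j}=\prod_{l\ne j}r_j/(r_j-r_l)$.

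Rounding increases the absolute value of each of the $n$ factors by a ratio of at most $\exp((4+24n)/\rho_j)$. It therefore increases the product by a ratio of at most $\exp((s^2+j^2)/(8n))$.

Let $u=j_0-1$. By (3) and $\prod_{l\ge1}(1+s^2/l^2)\le e^{\pi s}$, the unrounded product has absolute value
$$\prod_{l\ne j}\frac{s^2+l^2}{|l^2-j^2|}\le e^{\pi s}\cdot2e^{-j^2/(4n)}\cdot\frac{j^{2u}}{(u!)^2}.$$
The last factor accounts for the omitted indices $1,\dots,u$. Since $j^{2u}e^{-j^2/(8n)}\le(8n)^uu!$, we get
$$|\alpha_{r_j}|\le2e^{\pi s+s/8}\,(8n)^u/u!\,.$$
If $u\ge1$, then $(8n)^u/u!\le(8en/u)^u\le e^{\sqrt{8enu}}\le e^{5s}$, because $nu\le s^2$. If $u=0$, this factor is $1$. ∎

**Parameters.** Put
$$\gamma=16\varepsilon,\qquad s=\lfloor k/50\rfloor,\qquad n=\lfloor s\,(260\gamma^2)^{-1/3}\rfloor,\qquad \xi=e^{-10s}.$$
Then $n\ge s$ and $n=\Theta(k\varepsilon^{-2/3})$. It suffices to treat this $n$, since a learner can discard examples. Take $\mathcal R$ and $\alpha_r$ from Lemma D.1, so that $\gamma^2r\le s$ for all $r\in\mathcal R$. For $C$ large, $s$ is large and
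$$r+1\le e^s,\qquad 2(n+1)/\varepsilon\le e^s,\qquad M\ge e^{30s}. \tag{4}$$

**A biased column with bounded density.** For $r\in\mathcal R$, let $w\in\{\pm1\}^r$ be a uniformly random arrangement of

- $r/2$ independent signs of mean $2\gamma$,
- $r/4$ entries equal to $+1$, and
- $r/4$ entries equal to $-1$.

Let $g_r$ be the density of $w$ with respect to the uniform law. It depends only on the sum of the entries. By Hoeffding's inequality, that sum equals $vr$ with probability at most $e^{-r(v-\gamma)^2}$. Under the uniform law, each attainable sum $vr$ has probability at least $e^{-3rv^2/4}/(r+1)$. This follows from the method of types and $\mathrm{KL}(\frac{1+v}2\,\|\,\frac12)\le v^2\ln2$. Since $\frac34v^2-(v-\gamma)^2\le3\gamma^2$,
$$g_r\le(r+1)e^{3\gamma^2r}\le e^{4s}.$$

Let $U_r$ be the uniform law on $r\times M$ sign matrices. For a matrix $A$ with columns $A_f$ and labels $y\in\{\pm1\}^r$, define
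$$G_r(y,A)=\frac1M\sum_{f=1}^Mg_r(y\odot A_f),$$
where $\odot$ is the entrywise product. This is the density, relative to $U_r$, obtained by replacing a uniformly chosen column with $y\odot w$.

Let $\mathcal B_r$ be the set of matrices for which $|G_r(y,A)-1|>\xi$ for some $y$. Hoeffding's inequality, a union bound over $y$, and (4) give
$$U_r(\mathcal B_r)\le2^{r+1}\exp(-2Me^{-28s})\le\frac{e^{-14s}}{(n+1)\,r^r}. \tag{5}$$

**Covering the exceptional matrices.** Define a random distribution $R^\dagger$ on $\{\pm1\}^M$ as follows. Choose $r$ uniformly from $\mathcal R$, choose $A$ uniformly from $\mathcal B_r$, and take the empirical distribution of its rows. If $\mathcal B_r$ is empty, take the uniform distribution instead.

Let $\Gamma_r$ be the law of $r$ rows drawn independently from $R^\dagger$, averaged over $R^\dagger$. For $A\in\mathcal B_r$, (5) gives
$$\Gamma_r(A)\ge\frac{U_r(A)}{(n+1)\,U_r(\mathcal B_r)\,r^r}\ge e^{14s}\,U_r(A).$$
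Treating $\mathcal B_r$ and its complement separately, we obtain for all $y$ and $A$
$$|G_r(y,A)-1|\,U_r(A)\le\xi\,\bigl(U_r(A)+\Gamma_r(A)\bigr). \tag{6}$$

**Four priors on tasks.** A table of $r$ labeled examples defines the task that samples its rows uniformly.

- Under $\mathsf N_r$, the table has uniform labels and $B$ blocks that are independent of each other and of the labels. Each block has law $(U_r+\Gamma_r)/2$.
- Under $\mathsf P_r^j$, block $j$ instead has conditional law $(G_r(y,\cdot)\,U_r+\Gamma_r)/2$.
- Under $\mathsf N_\infty$, each block independently receives a row distribution. With probability $1/2$ it is uniform, and otherwise it is a fresh copy of $R^\dagger$. The task is the product of these distributions and a uniform label.
- Under $\mathsf P_\infty^j$, the uniform option for block $j$ is modified. One uniformly chosen coordinate, fixed for the task, equals the label times an independent sign of mean $\gamma$.

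By (6),
$$|\mathsf P_r^j-\mathsf N_r|\le\xi\,\mathsf N_r\qquad(r\in\mathcal R). \tag{7}$$

For a signed measure $\omega$ on tasks, write $\langle\omega\rangle=\int P^n\,d\omega(P)$. We claim that $\langle\mathsf N_r\rangle$ and $\langle\mathsf P_r^j\rangle$ are polynomials in $1/r$ of degree at most $n$, whose values at $0$ are $\langle\mathsf N_\infty\rangle$ and $\langle\mathsf P_\infty^j\rangle$.

To see this, partition the $n$ draws according to the table row they select. A given partition into $a$ parts has probability $(r)_a/r^n$, where $(r)_a$ is the falling factorial. Under $\mathsf N_r$, the law of the sample given the partition does not depend on $r$.

Under $\mathsf P_r^j$, also record which of the three kinds of entry of $w$ each selected row received. A given partition and assignment, with counts $a_0,a_+,a_-$, has probability
$$(r/2)_{a_0}\,(r/4)_{a_+}\,(r/4)_{a_-}\,/\,r^n .$$
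Given these data, the law of the sample again does not depend on $r$.

All these probabilities are polynomials in $1/r$ of degree at most $n$. At $1/r=0$, only the partition into singletons remains, and the kinds are independent with probabilities $\frac12,\frac14,\frac14$. The resulting signs are independent with mean $\gamma$, which proves the claim.

**Identical training data.** For $j=1,\dots,B$, define
$$Q_j=(1-\varepsilon)\,\mathsf P_\infty^j+\sum_{r\in\mathcal R}\Big[\frac{\varepsilon}{n+1}\,\mathsf N_r-(1-\varepsilon)\,\alpha_r\,(\mathsf P_r^j-\mathsf N_r)\Big].$$
By (4), $\xi|\alpha_r|\le2e^{-s}\le\varepsilon/(n+1)$. By (7), each bracket is therefore a nonnegative measure, of mass $\varepsilon/(n+1)$. Thus $Q_j$ is a probability distribution. Lemma D.1 and the claim give
$$\langle Q_j\rangle=(1-\varepsilon)\langle\mathsf N_\infty\rangle+\frac\varepsilon{n+1}\sum_{r\in\mathcal R}\langle\mathsf N_r\rangle .$$
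The right side does not depend on $j$. Neither, then, does the law of the metalearner's output, whatever the number of tasks.

**No rule serves many blocks.** Under $\mathsf P_\infty^j$, the representation $h_j$ has average error $1/2-\gamma/4$. Hence
$$R_{Q_j}^*\le(1-\varepsilon)(1/2-4\varepsilon)+\varepsilon. \tag{8}$$

Fix an adaptation rule and a set $J$ of at least $B/10$ indices. Consider $m+1$ examples from one task, the last serving as the test example. Let $\psi_j$ be the density of their law under $\mathsf P_\infty^j$ relative to their law under $\mathsf N_\infty$.

Under $\mathsf N_\infty$ and given the labels, the $\psi_j$ are independent with mean one. Let $U$ be the uniform law of a block on these examples, and let $\widetilde U$ be its law with one biased coordinate. The null block law is at least $U/2$, and the planted block law differs from it by $(\widetilde U-U)/2$. So
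$$\operatorname{Var}\psi_j\le\tfrac12\,\chi^2(\widetilde U\,\|\,U)\le(1+\gamma^2)^{m+1}\le\sqrt B,$$
where the last step uses the assumed bound on $m$. The uniform mixture over $j\in J$ is therefore within total variation distance $\frac12\sqrt{10}\,B^{-1/4}\le\varepsilon$ of the null law.

Under the null law, the test label is uniform and independent of everything the rule sees, so the rule has error $1/2$. For some $j\in J$, its error under $Q_j$ is thus at least $(1-\varepsilon)(1/2-\varepsilon)$. By (8), its excess error is at least $3\varepsilon(1-\varepsilon)-\varepsilon>\varepsilon$.

Every rule consequently succeeds for fewer than $B/10$ indices. Since the law of the returned rule does not depend on $j$, the success probability is below $1/10$ for some $Q_j$. ∎

## E. Proof of Theorem 4.6

Put $\gamma=16\varepsilon$, $n=\lfloor k/(10\gamma^2)\rfloor$ and $a=\varepsilon/(4B)$. It again suffices to treat this $n$. We keep the notation $\langle\cdot\rangle$.

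**Matching moments.** Lagrange interpolation gives $p(a)=\sum_{i=0}^n\beta_i\,p(i^2)$ for polynomials of degree at most $n$. By (3), $|\beta_i|\le2a/i^2$ for $i\ge1$. Hence $\sum_{i\ge1}|\beta_i|\le4a$ and $\beta_0>0$. The nonnegative measures
$$\sum_i\beta_i^+\,\delta_{i^2}\qquad\text{and}\qquad\delta_a+\sum_i\beta_i^-\,\delta_{i^2}$$
have the same moments up to order $n$, and their common mass is at least one.

Normalize them, and multiply their support points by $3/(aM)$. We obtain laws $\nu_0,\nu_1$ on $[0,\bar\theta]$, where $\bar\theta=3n^2/(aM)$. They have the same first $n$ moments, $\nu_0(\{0\})\ge1-\varepsilon/B$, and $\nu_1$ is supported on $[3/M,\bar\theta]$. For $C$ large,
$$\zeta:=M\bar\theta^2e^{\gamma^2n}\le144\,n^4\varepsilon^{-2}\,2^{k/5}e^{k/10}\,2^{-k}\le2^{-k/2}.$$
In particular, $\bar\theta\le1$.

**Nearly identical training data.** Define a prior $\mathsf Q_j$ on tasks as follows. Block $j$ draws a parameter $\theta$ from $\nu_1$, and each other block independently draws its own from $\nu_0$. Each coordinate is then declared biased, independently, with the probability $\theta$ of its block. In the resulting task, the label is uniform and the coordinates are independent given the label. Biased coordinates have correlation $\gamma$ with the label, and the others are uniform. Let $\mathsf Q_0$ use $\nu_0$ in every block.

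Given $\theta$ and the $n$ labels, a block has density $\prod_{f=1}^M(1+\theta\varphi_f)$ relative to the uniform law. Here $\varphi_f=\prod_{i=1}^n(1+\gamma y_ix_{i,f})-1$, where $x_{i,f}$ is coordinate $f$ of that block in example $i$. Under the uniform law, the $\varphi_f$ are independent, with mean zero and second moment at most $e^{\gamma^2n}$.

Expand the product and compare its averages under $\nu_1$ and $\nu_0$. Terms of degree at most $n$ in $\theta$ cancel, and the remaining terms are orthogonal. The squared $L_2$ distance is thus at most $\sum_{i>n}\zeta^i\le\zeta^n$. The other blocks have the same conditional law under both priors, so
$$\|\langle\mathsf Q_j\rangle-\langle\mathsf Q_0\rangle\|_1\le2^{-kn/4}.$$

**Exact equality.** Given $z_1,\dots,z_n$ and a nonempty $I\subseteq\{1,\dots,n\}$, let $P_I$ be the empirical distribution of $(z_i)_{i\in I}$. By inclusion–exclusion, the law of a uniformly random ordering of $z_1,\dots,z_n$ equals
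$$\frac1{n!}\sum_{I\ne\emptyset}(-1)^{n-|I|}\,|I|^n\,P_I^n .$$
The absolute values of the coefficients sum to at most $(2e)^n$.

The signed measure $\langle\mathsf Q_j\rangle-\langle\mathsf Q_0\rangle$ is invariant under permutations of the examples. It therefore equals $\langle\omega_j\rangle$ for a signed measure $\omega_j$ on tasks, with total mass zero and norm at most $(2e)^n2^{-kn/4}$.

Let $\omega=\sum_{j=1}^B|\omega_j|$, whose mass $\eta$ is at most $\varepsilon$ for $C$ large. Then
$$Q_j=\frac{\mathsf Q_j-\omega_j+\omega}{1+\eta}$$
is a probability distribution, and $\langle Q_j\rangle$ does not depend on $j$. For some $j$, the pool therefore omits $h_j$ with probability at least $9/10$.

**The cost of omitting $h_j$.** Under $\mathsf Q_j$, with probability at least $1-\varepsilon$ no block other than $j$ has a biased coordinate. A pool omitting $h_j$ thus has average error at least $(1-\varepsilon)/2$. Block $j$ has a biased coordinate with probability at least $1-e^{-3}$, so $h_j$ has average error at most $1/2-7\varepsilon$. Since $\omega-\omega_j$ is nonnegative with mass $\eta$, the excess error of the pool under $Q_j$ is at least
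$$\frac{7\varepsilon-\varepsilon/2-\eta}{1+\eta}>\varepsilon .\qquad∎$$
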